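\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}
\title{\textbf{Sharp small deviation bounds under independence of finite order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

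\begin{abstract}
Azmoodeh and Viitasaari bound small deviations of a process through the concentration of its increments. Their inequality gives exponential bounds for independent or jointly Gaussian increments. We find the best possible bounds in two models where these properties hold only up to order $k$. First, among continuous processes on $[0,1]$ with the $k$-dimensional marginals of Brownian motion, the supremum of $\Pro(\Vert X\Vert_\infty\le\epsilon)$ lies between $(c\epsilon\sqrt k)^{\lfloor 3k/2\rfloor}$ and $(C\epsilon\sqrt k)^{\lfloor 3k/2\rfloor}$ whenever $\epsilon\le k^{-1/2}$, with absolute constants $c,C$. The example depends on $\epsilon$, but for fixed $k$ a single Brownian motion with adapted drift attains the rate up to a squared logarithm. Second, for fixed $k$ and $1\le r\le\sqrt n$, the largest probability that a walk with $n$ steps given by $k$-wise independent symmetric signs stays in $[-r,r]$ has order $(r^2/n)^{\lfloor k/4\rfloor}$. In this model the concentration bound is optimal. As an application, we find for $k\ge2$ the sharp power of the logarithm that replaces the iterated logarithm of Chung's law in the first model.
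\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview and motivation}

Write $\Vert x\Vert_\infty=\sup_{t\in[0,1]}|x_t|$. For a standard Brownian motion $B$, the small ball probability $\Pro(\Vert B\Vert_\infty\le\epsilon)$ has order $\exp(-\pi^2/(8\epsilon^2))$ as $\epsilon\to0$. Upper bounds of this type are usually derived from the Markov property or from the geometry of Gaussian measures; see the survey \cite{LS} and, for a recent characterization in the Gaussian case, \cite{Mourtada}. Such arguments use the entire law of the process.

Azmoodeh and Viitasaari \cite{AV} proposed an approach that asks for much less. Let $|X|_p$ be the $\ell^p$-norm of the increments of $X$ along a uniform partition with $m$ intervals. In the absence of a drift, their Theorem 2.1 states that
\begin{equation}\label{eq:AV}
\Pro(\Vert X\Vert_\infty\le\epsilon)\le\Pro\big(\big||X|_p-I\big|\ge I/4\big)
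\qquad\text{whenever } I\ge4\epsilon m^{1/p}.
\end{equation}
This holds for any process. From it they obtain exponential bounds for sums of bounded independent variables and for a class of Gaussian processes, with the correct exponent for Brownian motion \cite[Proposition 3.1, Theorems 3.4 and 3.5]{AV}.

Independence and Gaussianity enter these applications only through the right side of \eqref{eq:AV}. That side can also be estimated by moments, each of which involves finitely many values of the process. It is therefore natural to assume independence or Gaussianity only up to some order $k$, and to ask two questions. How much of the exponential bound survives? Can one do better than estimate \eqref{eq:AV} by moments? To answer them one needs examples that pass every test of order $k$ and stay in a narrow strip as often as possible.

\subsection{Main results and comparison with earlier work}

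Let $\W_k$ be the class of continuous processes on $[0,1]$ whose $k$-dimensional marginals are those of $B$, and put
\[
\pi_k(\epsilon)=\sup_{X\in\W_k}\Pro(\Vert X\Vert_\infty\le\epsilon),
\qquad \gamma_k=k+\lfloor k/2\rfloor=\lfloor 3k/2\rfloor .
\]
The $2j$-th moment of $|X|_2^2$ involves $4j$ time points. Thus \eqref{eq:AV} and Markov's inequality give $\pi_k(\epsilon)\le C_k\epsilon^{2\lfloor k/4\rfloor}$. Observing $X$ at $k$ fixed times gives $C_k\epsilon^k$. Our main result, Theorem \ref{thm:main}, shows that for $k\ge2$ neither exponent is the right one. There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:main}
(c\epsilon\sqrt k)^{\gamma_k}\le\pi_k(\epsilon)\le(C\epsilon\sqrt k)^{\gamma_k},
\qquad k\ge1,\quad 0<\epsilon\le k^{-1/2}.
\end{equation}
For instance, the two-dimensional marginals alone force the bound $C\epsilon^3$, and they force nothing better. A bound $\exp(-c\epsilon^{-2})$ holds throughout $\W_k$ exactly when $k$ is at least of order $\epsilon^{-2}$. The upper estimate in \eqref{eq:main} is a short concentration argument for an occupation functional. The lower estimate is the main work.

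The conclusion is different for a walk whose $n$ steps are $k$-wise independent symmetric signs. For fixed $k$ and $1\le r\le\sqrt n$, the approach of \cite{AV} bounds the probability of staying in $[-r,r]$ by $C_k(r^2/n)^{\lfloor k/4\rfloor}$. Theorem \ref{thm:walk} shows that only the constant can be improved.

The members of $\W_k$ are the \emph{weak Brownian motions of order $k$} of F\"ollmer, Wu and Yor \cite{FWY}. They proved that for every $k$ there are examples other than Brownian motion, with laws either equivalent or singular to Wiener measure. We use their idea that a product of $k+1$ centered perturbations on disjoint time intervals cannot be detected from $k$ observations. We know of no published estimate showing that $\pi_k(\epsilon)$ decays only polynomially for every $k$.

The closest quantitative results concern bits. For fixed $k$ and fixed bias, the largest probability that $n$ $k$-wise independent bits all equal one has order $n^{-\lfloor k/2\rfloor}$, by Benjamini, Gurel-Gurevich and Peled \cite{BGP} and Peled, Yadin and Yehudayoff \cite{PYY}. As in those papers, we argue by linear programming duality. Random walks with $k$-wise independent steps were studied by Benjamini, Kozma and Romik \cite{BKR}, who found a bounded walk with pairwise independent steps, and by Narayanan \cite{Nar}, who estimated moments of the maximal displacement.

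In $\W_k$ the constraints concern positions, which are strongly dependent, so the results on bits do not apply directly. The new ingredient is the identity \eqref{eq:resolvent} for measures on random walk bridges. It expands the law of a confined bridge in powers of one signed measure of total mass zero, and only the powers up to $k$ can be detected from $k$ observations.

\subsection{Plan}

Section \ref{sec:main} contains the statement and proof of \eqref{eq:main}. Section \ref{sec:ex} gives two examples in the settings of \cite{AV}: sums of random signs, and Brownian motion with a dependent drift. Section \ref{sec:chung} applies the main theorem to Chung's law.

\section{Main results: weak Brownian motions}\label{sec:main}

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants $c_k,C_k$ may depend on $k$.

\subsection{Small deviation in the supremum norm}

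\begin{defn}
Let $k\ge1$. A continuous process $X=\{X_t\}_{t\in[0,1]}$ belongs to $\W_k$ if $(X_{t_1},\dots,X_{t_k})$ and $(B_{t_1},\dots,B_{t_k})$ have the same law for all $t_1,\dots,t_k\in[0,1]$.
\end{defn}

Equivalently, $X_0=0$ and, for all $0=t_0<t_1<\dots<t_k\le1$, the increments $X_{t_i}-X_{t_{i-1}}$ are independent centered Gaussian variables with variances $t_i-t_{i-1}$.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $k\ge1$ and $0<\epsilon\le k^{-1/2}$.
\begin{enumerate}
\item Every $X\in\W_k$ satisfies $\Pro(\Vert X\Vert_\infty\le\epsilon)\le(C\epsilon\sqrt k)^{\gamma_k}$.
\item Some $X\in\W_k$ satisfies $\Pro(\Vert X\Vert_\infty\le\epsilon)\ge(c\epsilon\sqrt k)^{\gamma_k}$. It is the restriction of a continuous process on $[0,2]$ whose law is absolutely continuous with respect to Wiener measure, and for which
\begin{equation}\label{eq:endpoint}
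(X_{t_1},\dots,X_{t_k},X_2)\stackrel{\rm law}{=}(B_{t_1},\dots,B_{t_k},B_2),
\qquad t_1,\dots,t_k\in[0,2].
\end{equation}
\end{enumerate}
\end{thm}

Because the constants do not depend on $k$, the theorem also determines the order of independence that an exponential bound requires.

\begin{cor}
Let $k=k(\epsilon)\ge1$. Then $\liminf_{\epsilon\to0}\epsilon^2\log(1/\pi_k(\epsilon))>0$ if and only if $\liminf_{\epsilon\to0}k\epsilon^2>0$.
\end{cor}

\begin{proof}
If $x=k\epsilon^2\le1$, item (2) gives $\epsilon^2\log(1/\pi_k(\epsilon))\le\frac32x\log(1/(c\sqrt x))$, which tends to zero with $x$. Conversely, $\pi_k$ is nonincreasing in $k$, so we may take $k=\lfloor x_0\epsilon^{-2}\rfloor$ with a small fixed $x_0>0$. Item (1) then gives $\pi_k(\epsilon)\le e^{-k}$.
\end{proof}

\subsection{Upper bound via concentration of measure}

\begin{proof}[Proof of Theorem \ref{thm:main}, item (1)]
Fix a $C^2$ function $g$ with $g(x)=x^2$ on $[-1,1]$ and $g=0$ outside $[-2,2]$. Set
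\[
G(X)=\int_0^{1/2}g''(X_t/\epsilon)\,\ud t,\qquad j=\lfloor k/2\rfloor .
\]
On the event $\{\Vert X\Vert_\infty\le\epsilon\}$ we have $G(X)=1$. For Brownian motion, It\^o's formula gives
\[
G(B)=2\epsilon^2g(B_{1/2}/\epsilon)-2\epsilon M,\qquad M=\int_0^{1/2}g'(B_t/\epsilon)\,\ud B_t .
\]
The quadratic variation $\langle M\rangle$ is at most $CA$, where $A$ is the time that $B$ spends in $[-2\epsilon,2\epsilon]$ before time $1$. For $j\ge1$ the Markov property yields, with $t_0=0$,
\[
\E A^j\le j!\int_{0<t_1<\dots<t_j<1}\prod_{i=1}^j\frac{4\epsilon\,\ud t_i}{\sqrt{2\pi(t_i-t_{i-1})}}
=\frac{j!\,(2\sqrt2\,\epsilon)^j}{\Gamma(j/2+1)}\le(C\epsilon\sqrt j)^j .
\]
We use the Burkholder--Davis--Gundy inequality in the form $\Vert M\Vert_{L^p}\le C\sqrt p\,\Vert\langle M\rangle^{1/2}\Vert_{L^p}$ for $p\ge2$; see \cite{CK}. It gives
\[
\Vert G(B)\Vert_{L^{2j}}\le C\epsilon^2+C(\epsilon\sqrt j)^{3/2}.
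\]
Hence $\E G(B)^{2j}\le(C\epsilon\sqrt k)^{3j}$, and this is also true for $j=0$.

Suppose that $k=2j$. By Fubini's theorem $\E G(X)^{2j}$ is determined by the $k$-dimensional marginals, so
\[
\Pro(\Vert X\Vert_\infty\le\epsilon)\le\E G(X)^{2j}=\E G(B)^{2j}\le(C\epsilon\sqrt k)^{3j}.
\]
If $k=2j+1$, one more time point is available. Conditioning on the path up to time $1/2$, we obtain
\[
\Pro(\Vert X\Vert_\infty\le\epsilon)\le\E\big[G(B)^{2j}\mathbf 1_{\{|B_1|\le\epsilon\}}\big]
\le2\epsilon\,\E G(B)^{2j}\le(C\epsilon\sqrt k)^{3j+1}.\qedhere
\]
\end{proof}

\begin{rmk}
The size $\epsilon^{3/2}$ of $G(B)$, and its derivation from It\^o's formula, are classical; see the theorem of Papanicolaou, Stroock and Varadhan in \cite[Chapter XIII]{RY}. By comparison, the quadratic variation along a partition of mesh $\epsilon^2$ fluctuates by about $\epsilon$, and each of its terms uses two time points.
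\end{rmk}

\subsection{Two finite-dimensional lemmas}

The first lemma is the usual duality for limited independence, as in \cite{BGP,PYY}. We write $\langle\mu,f\rangle=\int f\,\ud\mu$.

\begin{lem}\label{lem:dual}
Let $\mu,\nu$ be probability measures on a finite set, and let $V$ be a linear space of functions containing the constants. Suppose that $\langle\nu,f\rangle\le\Lambda\langle\mu,f\rangle$ for every nonnegative $f\in V$. Then there is a probability measure $Q\ge\nu/\Lambda$ that agrees with $\mu$ on $V$.
\end{lem}

\begin{proof}
The functional $\mu-\nu/\Lambda$ is nonnegative on the nonnegative elements of $V$. By Farkas' lemma it agrees on $V$ with a nonnegative measure $\mu'$. Take $Q=\mu'+\nu/\Lambda$, which has mass one because $1\in V$.
\end{proof}

The second lemma is a dual form of the estimate for $k$-wise independent bits recalled in the introduction. The idea of combining duality with hypercontractivity appears in \cite{AH}.

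\begin{lem}\label{lem:cube}
Let $k\ge1$, and let $p(x)=\sum_{|J|\le k}\hat p(J)\prod_{i\in J}x_i$ be nonnegative on $[-1,1]^m$. Let $p^{(j)}$ be its homogeneous part of degree $j$. Then
\[
|p^{(j)}(x)|\le C^k(1+m/k)^{\lfloor k/2\rfloor}p(0),\qquad x\in[-1,1]^m,\quad 0\le j\le k .
\]
\end{lem}

\begin{proof}
Take norms with respect to the uniform measure on $\{-1,1\}^m$. Bonami's inequality $\Vert p\Vert_4\le3^{k/2}\Vert p\Vert_2$ (see \cite[Chapter 9]{OD}) and H\"older's inequality give
\begin{equation}\label{eq:bonami}
\Big(\sum_J\hat p(J)^2\Big)^{1/2}=\Vert p\Vert_2\le3^k\Vert p\Vert_1=3^kp(0).
\end{equation}
By Cauchy--Schwarz, $|p^{(j)}(x)|\le3^k\binom mj^{1/2}p(0)$. Moreover,
\begin{equation}\label{eq:binom}
\binom mj\le\Big(\frac mk\Big)^j\frac{k^j}{j!}\le e^k\Big(\frac mk\Big)^j .
\end{equation}
This proves the claim for $j\le2\lfloor k/2\rfloor$. In the remaining case $j=k$ is odd. Then $p(x)\ge0$ and $p(-x)\ge0$ imply $|p^{(k)}(x)|\le\sum_{j<k}|p^{(j)}(x)|$, which suffices.
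\end{proof}

\subsection{Case of random walk bridges}

Let $\Omega_n$ be the set of paths $(S_0,\dots,S_{2n})$ with steps $\pm1$ and $S_0=S_{2n}=0$. Let $\Pro_n$ be the uniform law on $\Omega_n$, with expectation $\E_n$. Each such bridge is, in a unique way, a concatenation of excursions from zero. We denote their number by $L$.

Fix $N$. Let $V_k$ be the linear span of the functions on $\Omega_N$ that depend on at most $k$ of the pairs $(S_{i-1},S_i)$. Such a pair records the position of the walk as well as its step.

\begin{prop}\label{prop:bridge}
For all $k,N\ge1$ there is a probability measure $Q_N$ on $\Omega_N$ that agrees with $\Pro_N$ on $V_k$ and satisfies
\[
Q_N\Big(\max_i|S_i|\le1\Big)\ge C^{-k}\min(1,k/N)^{\gamma_k/2}.
\]
\end{prop}

We work with formal series $\sA=\sum_{n\ge0}\sA_n$, where $\sA_n$ is a signed measure on $\Omega_n$. The product of measures on $\Omega_n$ and $\Omega_{n'}$ is the image of their product measure under concatenation. This makes the series an associative, noncommutative algebra whose unit is the unit mass on $\Omega_0$. If $\sA_0=0$, then $(1-\sA)^{-1}=\sum_j\sA^j$, the sum being finite in each degree. For $f$ on $\Omega_N$ we write $\langle\sA,f\rangle=\langle\sA_N,f\rangle$.

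The map $\sA\mapsto\overline{\sA}(z)=\sum_n\sA_n(\Omega_n)z^n$ is an algebra homomorphism. We call $\sA$ \emph{null} if $\overline{\sA}=0$.

\begin{lem}\label{lem:null}
If $\sA$ is a product of series, at least $k+1$ of which are null, then $\langle\sA,f\rangle=0$ for all $f\in V_k$.
\end{lem}

\begin{proof}
By linearity we may fix the length of every factor and assume that $f$ depends on $k$ given pairs $(S_{i-1},S_i)$. Each pair belongs to one factor, so some null factor contains none of them. All factors begin and end at zero, so $f$ does not depend on the path in that factor. Integrating over it gives zero.
\end{proof}

Let $\sU$ give weight $4^{-n}$ to every path in $\Omega_n$, and let $\sF$ be its restriction to single excursions. Then
\[
\sU=(1-\sF)^{-1},\qquad \overline{\sF}(z)=1-\sqrt{1-z},\qquad \sU_n=u_n\Pro_n,
\]
where $u_n=\binom{2n}n4^{-n}$, and $u_n\le n^{-1/2}$ for $n\ge1$. The middle formula is the generating function of the first return time of simple random walk. Let $\sT$ be the uniform probability on the two paths in $\Omega_1$, so that $\sT=2\sF_1$. Put
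\[
\nu=(1-\sT)^{-1}.
\]
Then $\nu_N=\sT^N$ is the uniform probability on the bridges with $\max_i|S_i|\le1$. In view of Lemma \ref{lem:dual}, we must compare $\langle\nu,f\rangle$ with $\E_Nf$. We first do so with a weight that depends on $L$.

\begin{lem}\label{lem:weighted}
For every nonnegative $f\in V_k$,
\[
\langle\nu,f\rangle\le C^ku_N\,\E_N\big[(1+L/k)^{\gamma_k+1}f\big].
\]
\end{lem}

\begin{proof}
\emph{Step 1: expansion of $\nu$.} Since $(1-\overline{\sF})^2=1-z=1-\overline{\sT}$, the series
\[
\sR=(1-\sF)^2-(1-\sT)=\sT-2\sF+\sF^2
\]
is null. We have $1-\sT=\sU^{-2}-\sR=\sU^{-1}(1-\sU\sR\sU)\sU^{-1}$, and therefore
\begin{equation}\label{eq:resolvent}
\nu=\sum_{j\ge0}\sU(\sU\sR\sU)^j\sU .
\end{equation}
By Lemma \ref{lem:null}, only the terms with $j\le k$ contribute to $\langle\nu,f\rangle$.

\emph{Step 2: nonnegative polynomials.} Define
\[
\sK=\sum_{i\ge1}2^{-i}\sF^i=\sF(2-\sF)^{-1}.
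\]
On single excursions $|\sR|\le2\sF=4\sK$. On paths with two excursions $\sR=\sF^2=4\sK$. Elsewhere $\sR$ vanishes. Thus $|\sR|\le4\sK$ path by path. We also have
\begin{equation}\label{eq:UK}
\sU=(1+\sK)(1-\sK)^{-1}=\sum_{i\ge0}w_i\sK^i,\qquad w_0=1,\quad w_i=2\ \text{ for } i\ge1 .
\end{equation}
For a sequence $\mathbf n=(n_1,\dots,n_m)$ of positive integers with sum $N$, set
\[
p_{\mathbf n}(x)=\Big\langle\Big(\sK_{n_1}+\frac{x_1}4\sR_{n_1}\Big)\cdots\Big(\sK_{n_m}+\frac{x_m}4\sR_{n_m}\Big),f\Big\rangle .
\]
This polynomial is affine in each variable. It is nonnegative on $[-1,1]^m$, because there each factor is a nonnegative measure. Its degree is at most $k$ by Lemma \ref{lem:null}. So Lemma \ref{lem:cube} applies to it.

\emph{Step 3: estimate of one term.} Fix $0\le j\le k$ and substitute \eqref{eq:UK} into $\sU(\sU\sR\sU)^j\sU$. The result is a sum of words in the letters $\sK$ and $\sR$. Consider the words with $m$ letters. Let the first $c_0$ letters come from the initial $\sU$, and let the letters with indices in $I_l=(c_{l-1},c_l]$ come from the $l$-th factor $\sU\sR\sU$. Here
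\[
0\le c_0<c_1<\dots<c_j\le m,
\]
and each $I_l$ contains exactly one letter $\sR$. For $i\in I_l$ put $y_i=\frac14w_{i-c_{l-1}-1}w_{c_l-i}\in[0,1]$. Then $\langle\sU(\sU\sR\sU)^j\sU,f\rangle$ equals
\begin{equation}\label{eq:words}
16^j\sum_{m\ge1}\ \sum_{n_1+\dots+n_m=N}\ \sum_{c_0,\dots,c_j}w_{c_0}w_{m-c_j}
\sum_{i_1\in I_1,\dots,i_j\in I_j}\hat p_{\mathbf n}(\{i_1,\dots,i_j\})\,y_{i_1}\cdots y_{i_j}.
\end{equation}
Let $\sigma_1,\dots,\sigma_j$ be independent symmetric signs. Put $x^\sigma_i=\sigma_ly_i$ for $i\in I_l$, and $x_i^\sigma=0$ for all other $i$. A set of size $j$ that meets each $I_l$ an odd number of times meets each exactly once. Hence the innermost sum in \eqref{eq:words} equals
\[
\E\big[\sigma_1\cdots\sigma_j\,p^{(j)}_{\mathbf n}(x^\sigma)\big].
\]
By Lemma \ref{lem:cube}, its absolute value is at most $C^k(1+m/k)^{\lfloor k/2\rfloor}p_{\mathbf n}(0)$. By \eqref{eq:binom}, the number of choices of $c_0,\dots,c_j$ is
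\[
\binom{m+1}{j+1}\le e^k(1+m/k)^{k+1}.
\]
For fixed $m$, the sum of $p_{\mathbf n}(0)$ over $\mathbf n$ is $\langle\sK^m,f\rangle$. Summing over $j\le k$, we arrive at
\[
\langle\nu,f\rangle\le C^k\sum_{m\ge1}(1+m/k)^{\gamma_k+1}\langle\sK^m,f\rangle .
\]
The measure $\sK^m$ is carried by paths with $L\ge m$, and $\sum_m\sK^m\le\sU$ by \eqref{eq:UK}. The lemma follows.
\end{proof}

Under $\Pro_N$ the variable $L$ is typically of order $\sqrt N$, but it can be as large as $N$. The next lemma shows that a nonnegative $f\in V_k$ cannot put most of its mass on values of $L$ much larger than $\sqrt{kN}$.

\begin{lem}\label{lem:tilt}
Let $1\le k\le N$ and $\lambda=\sqrt{k/N}$. For every nonnegative $f\in V_k$,
\[
\E_N[e^{\lambda L}f]\le C^k\,\E_Nf .
\]
\end{lem}

\begin{proof}
Put $\rho(n)=\E_ne^{\lambda L}$, so that $\rho(0)=1$. For simple random walk, the time of the $m$-th return to zero has the law of $m$ plus the first passage time to level $m$. The $\sU_n$-measure of $\{L\ge m\}$ is therefore the probability of being at $m$ at time $2n-m$. For $1\le m\le n$ this gives
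\[
\Pro_n(L\ge m)=2^m\binom{2n-m}n\Big/\binom{2n}n=\prod_{i=0}^{m-1}\Big(1-\frac i{2n-i}\Big)\le e^{-m(m-1)/(4n)} .
\]
The product is nondecreasing in $n$, and hence so is $\rho$. For $n\ge1$ the tail bound implies $\E_ne^{(L-1)^2/(8n)}\le2$. Since $\lambda L\le1+2\lambda^2n+(L-1)^2/(8n)$, we obtain
\begin{equation}\label{eq:rho}
\rho(n)\le6e^{2\lambda^2n}.
\end{equation}

The series $\sV=(1-e^\lambda\sF)^{-1}$ has density $e^{\lambda L}$ with respect to $\sU$. The series $\sH=\sum_n\rho(n)\sU_n$ satisfies $\overline{\sH}=\overline{\sV}$. Consequently $\sD=1-(1-e^\lambda\sF)\sH$ is null, and $\sV=\sH(1-\sD)^{-1}$. By Lemma \ref{lem:null},
\begin{equation}\label{eq:VD}
u_N\E_N[e^{\lambda L}f]=\langle\sV,f\rangle=\sum_{j=0}^k\langle\sH\sD^j,f\rangle .
\end{equation}
We have $\sD_0=0$. On a path in $\Omega_n$ whose first excursion has $2a$ steps, the density of $\sD$ with respect to $\sU$ is $e^\lambda\rho(n-a)-\rho(n)$. Using $e^\lambda-1\le2\lambda$ and \eqref{eq:rho}, we get
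\begin{align*}
|e^\lambda\rho(n-a)-\rho(n)|&\le2\lambda\rho(n-a)+\rho(n)-\rho(n-a)\\
&\le36e^{4\lambda^2n}\Big(\lambda+\frac1{\rho(n-a)}-\frac1{\rho(n)}\Big).
\end{align*}

Now fix a path in $\Omega_N$ with zeros $0=2t_0<2t_1<\dots<2t_L=2N$. For $0\le i<i'\le L$ put
\[
d(i,i')=\frac1{\rho(t_{i'}-t_{i+1})}-\frac1{\rho(t_{i'}-t_i)}\ge0 .
\]
For each $i'$ the sum $\sum_{i<i'}d(i,i')$ telescopes and is at most $1$. The density of $\sH\sD^j$ on this path is a sum over the ways of cutting the path at $j$ of its zeros. As $\lambda^2N=k$, its absolute value is at most
\[
6\cdot36^je^{4k}\sum_{0\le i_1<\dots<i_j<i_{j+1}=L}\ \prod_{l=1}^j\big(\lambda+d(i_l,i_{l+1})\big).
\]
Expand the product, and consider a term in which $\lambda$ is chosen for $h$ given values of $l$. The corresponding indices $i_l$ can be selected in at most $L^h/h!$ ways. Once they are fixed, sum over the other indices $i_l$ in increasing order of $l$, keeping only the constraint $i_l<i_{l+1}$. Each summation contributes at most $1$. The displayed sum is thus bounded by
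\[
\sum_{h=0}^j\binom jh\frac{(\lambda L)^h}{h!}\le\sum_{h=0}^j\binom jh2^he^{\lambda L/2}=3^je^{\lambda L/2}.
\]
Inserting this into \eqref{eq:VD} and applying Cauchy--Schwarz, we find
\[
\E_N[e^{\lambda L}f]\le C^k\,\E_N[e^{\lambda L/2}f]\le C^k\big(\E_N[e^{\lambda L}f]\big)^{1/2}(\E_Nf)^{1/2}.
\]
Rearranging completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bridge}]
If $N<k$, take $Q_N=\Pro_N$. It gives the event a probability $2^N/\binom{2N}N\ge2^{-k}$. Suppose now that $k\le N$, and let $\lambda=\sqrt{k/N}\le1$. Since $\gamma_k+1\le2k$,
\[
(1+L/k)^{\gamma_k+1}\le\lambda^{-\gamma_k-1}(1+\lambda L/k)^{2k}\le4^k\lambda^{-\gamma_k-1}e^{\lambda L}.
\]
Also $u_N\le\lambda$. Lemmas \ref{lem:weighted} and \ref{lem:tilt} now give $\langle\nu_N,f\rangle\le C^k\lambda^{-\gamma_k}\E_Nf$ for all nonnegative $f\in V_k$. Lemma \ref{lem:dual} supplies $Q_N$.
\end{proof}

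\subsection{From bridges to continuous time}

We use the standard embedding of simple random walk in Brownian motion. It transfers the marginals exactly, without a passage to the limit.

\begin{proof}[Proof of Theorem \ref{thm:main}, item (2)]
Let $\eta=\epsilon/2$, $\tau_0=0$ and
\[
\tau_n=\inf\{t>\tau_{n-1}:|B_t-B_{\tau_{n-1}}|=\eta\},\qquad S_n=B_{\tau_n}/\eta .
\]
For $0\le s\le\tau_n-\tau_{n-1}$ set $\zeta_n(s)=(S_n-S_{n-1})(B_{\tau_{n-1}+s}-B_{\tau_{n-1}})$. By symmetry and the strong Markov property, $S$ is a simple random walk independent of $\zeta=(\zeta_n)$. The times $\tau_n$ are functions of $\zeta$, and
\begin{equation}\label{eq:rebuild}
B_t=\eta S_{n-1}+(S_n-S_{n-1})\,\zeta_n(t-\tau_{n-1}),\qquad\tau_{n-1}\le t\le\tau_n .
\end{equation}

Let $N=\max\{n\ge0:\tau_{2n}\le2,\ S_{2n}=0\}$, and let $\mathcal G$ be generated by $\zeta$, $N$ and $(S_{2N+i})_{i\ge0}$. Given $\zeta$, the index $2N$ is the last zero of $S$ up to a deterministic time. Hence the conditional law of $(S_0,\dots,S_{2N})$ given $\mathcal G$ is $\Pro_N$. Replace this bridge by one whose conditional law is $Q_N$, making no change if $N=0$. Define $X$ from the new walk and $\zeta$ by formula \eqref{eq:rebuild}.

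The process $X$ is continuous. Its law is absolutely continuous with respect to that of $B$, because $\Pro_N$ charges every point of $\Omega_N$. Since $\tau_{2N}\le2$, the variable $X_2=B_2$ is $\mathcal G$-measurable. Given $\mathcal G$, each $X_t$ depends on at most one pair of consecutive positions of the bridge. As $Q_N$ and $\Pro_N$ agree on $V_k$, we obtain \eqref{eq:endpoint}.

Let $p_0=\Pro(B_1>1,\ B_2<0)>0$. On this event the first zero $\theta$ of $B$ after time $1$ lies in $(1,2)$, and it is one of the times $\tau_n$. Indeed, $\tau_{n-1}<\theta<\tau_n$ would force $S_{n-1}=0$, hence $\tau_{n-1}<1$ and $|B_1|<\eta$, which is false. Therefore $\Pro(\tau_{2N}\ge1)\ge p_0$. Next, $\E e^{-\tau_1/(2\eta^2)}=1/\cosh1$, so for every integer $m\ge1$,
\[
\Pro(N\ge m)\le\Pro(\tau_{2m}\le2)\le e^{4/\epsilon^2}(\cosh1)^{-2m}.
\]
As $\epsilon\le1$, there is an absolute constant $C_0\ge1$ for which the $\mathcal G$-measurable event $\{\tau_{2N}\ge1,\ N\le C_0\epsilon^{-2}\}$ has probability at least $p_0/2$. If this event occurs and the new bridge stays in $[-1,1]$, then $|X_t|\le2\eta=\epsilon$ on $[0,1]$. Proposition \ref{prop:bridge} gives
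\[
\Pro(\Vert X\Vert_\infty\le\epsilon)\ge\frac{p_0}2\,C^{-k}\Big(\frac{k\epsilon^2}{C_0}\Big)^{\gamma_k/2}\ge(c\epsilon\sqrt k)^{\gamma_k}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Sums of $k$-wise independent random signs}

Let $Z_1,\dots,Z_n$ be symmetric signs, any $k$ or fewer of which are independent, and put $S_i=Z_1+\dots+Z_i$. Equivalently, their law agrees with the uniform law on polynomials of degree at most $k$. In this model the approach of \cite{AV} gives the exact worst-case order.

\begin{thm}\label{thm:walk}
Let $k\ge1$ and $1\le r\le\sqrt n$. With the supremum taken over all such laws,
\[
c_k\Big(\frac{r^2}n\Big)^{\lfloor k/4\rfloor}\le\sup\Pro\Big(\max_{i\le n}|S_i|\le r\Big)\le C_k\Big(\frac{r^2}n\Big)^{\lfloor k/4\rfloor}.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Put $j=\lfloor k/4\rfloor$, $b=\lceil16r^2\rceil$ and $m=\lfloor n/b\rfloor$. We may assume that $j,m\ge1$, since otherwise the bound is trivial. Let $\Delta_i=S_{ib}-S_{(i-1)b}$. The discrete form of \eqref{eq:AV}, with $p=2$ and $I=\sqrt{mb}$, gives
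\[
\Pro\Big(\max_{i\le n}|S_i|\le r\Big)\le\Pro\Big(\Big|\sum_{i=1}^m(\Delta_i^2-b)\Big|\ge\frac{mb}4\Big).
\]
The $2j$-th power of this sum has degree at most $4j\le k$ in the signs. Its expectation is therefore the same as for independent signs, and is at most $C_k(mb^2)^j$ by the Khintchine and Marcinkiewicz--Zygmund inequalities. Markov's inequality gives the bound $C_km^{-j}$, and $m\ge n/(34r^2)$.

\emph{Lower bound, one block.} Now let $b=2\lceil r^2/2\rceil$, so that $r^2\le b\le3r^2$. Let $\mu_0$ be the uniform law on the sequences in $\{-1,1\}^b$ with sum zero. Let $\mu$ be $\mu_0$ conditioned on $\max_{i\le b}|S_i|\le r$. The smaller event $\max_{i\le b}|S_i|\le\max(1,\sqrt{b/3})$ has positive $\mu_0$-probability for every even $b$, and this probability has a positive limit by the invariance principle for bridges. Hence $\mu\le C\mu_0$.

For a sequence with sum zero, $\prod_{i\le b}(1+tZ_i)=(1-t^2)^{b/2}$. By exchangeability, the moments $\hat\mu_0(J)=\langle\mu_0,\prod_{i\in J}Z_i\rangle$ vanish for odd $|J|$, and
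\[
\sum_{|J|=2l}\hat\mu_0(J)^2=\binom{b/2}l^2\Big/\binom b{2l}\le1,\qquad 0\le l\le b/2 .
\]
Let $f\ge0$ have degree at most $k$ on $\{-1,1\}^b$. Its multi-affine extension is nonnegative on $[-1,1]^b$. By \eqref{eq:bonami} and Cauchy--Schwarz, $\langle\mu,f\rangle$ is at most $C3^k\sqrt{k+1}$ times the uniform average of $f$. Lemma \ref{lem:dual} therefore gives a law of $k$-wise independent symmetric signs of the form
\[
Q=\alpha\mu+(1-\alpha)\mu',
\]
where $\mu'$ is a probability measure and $\alpha\in(0,1/2]$ depends only on $k$. After symmetrization, $\mu'$ is invariant under a global change of sign, as is $\mu$.

\emph{Lower bound, many blocks.} Put $m=\lceil n/b\rceil\le2n/r^2$. For $f\ge0$ of degree at most $k$ on $\{-1,1\}^{mb}$, consider
\[
p(x)=\Big\langle\bigotimes_{i=1}^m\big(Q+\alpha x_i(\mu-\mu')\big),f\Big\rangle .
\]
This multi-affine polynomial is nonnegative on $[-1,1]^m$, and $p(0)$ is the uniform average of $f$. The signed measure $\mu-\mu'$ annihilates constants and single coordinates. So a monomial of $f$ can produce a factor $x_i$ only if it contains at least two coordinates of block $i$, and $p$ has degree at most $\lfloor k/2\rfloor$.

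When every $x_i$ equals $(1-\alpha)/\alpha$, the product measure is $\mu^{\otimes m}$. Applying Lemma \ref{lem:cube} to each homogeneous part, with $\lfloor k/2\rfloor$ in place of $k$, we obtain
\[
\langle\mu^{\otimes m},f\rangle\le C_km^{\lfloor k/4\rfloor}p(0).
\]
For $k=1$ this holds because $p$ is constant. By Lemma \ref{lem:dual}, some law of $k$-wise independent symmetric signs dominates $c_km^{-\lfloor k/4\rfloor}\mu^{\otimes m}$. Under $\mu^{\otimes m}$ the walk returns to zero after each block and never leaves $[-r,r]$. Keeping the first $n$ signs completes the proof.
\end{proof}

\subsection{Brownian motion with a dependent drift}

The process in Theorem \ref{thm:main} depends on $\epsilon$. At the cost of a logarithmic factor, one process serves for all $\epsilon$. It can be taken of the form studied in \cite{AV}, a Gaussian process plus a dependent drift.

\begin{cor}\label{cor:drift}
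For every $k\ge1$ there are a Brownian motion $W$ and an adapted process $a$, with $\int_0^1a_s^2\,\ud s<\infty$ almost surely, such that $y_t=W_t+\int_0^ta_s\,\ud s$ belongs to $\W_k$ and
\[
\frac{c_k\,\epsilon^{\gamma_k}}{\log^2(2/\epsilon)}\le\Pro(\Vert y\Vert_\infty\le\epsilon)\le C_k\,\epsilon^{\gamma_k},\qquad0<\epsilon\le1 .
\]
\end{cor}

\begin{proof}
Let $P^{(0)}$ be Wiener measure on $C[0,1]$. For $n\ge1$ let $P^{(n)}$ be the law given by Theorem \ref{thm:main} for the radius $2^{-n}k^{-1/2}$. Let $y$ be the coordinate process under
\[
\frac12P^{(0)}+\sum_{n\ge1}\frac{P^{(n)}}{2n(n+1)} .
\]
Mixing preserves the $k$-dimensional marginals, so $y\in\W_k$ and the upper bound holds. For the lower bound, keep only the term with the smallest $n\ge1$ such that $2^{-n}\le\epsilon$. The mixture is equivalent to Wiener measure, so martingale representation and Girsanov's theorem give the stated decomposition; see \cite[Chapter VIII]{RY}.
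\end{proof}

\begin{rmk}
For $k\ge2$ the incremental variance of $y$ is $|t-s|$. It satisfies both covariance conditions of the class $\mathcal X^{(H,\beta)}$ in \cite[Definition 3.1]{AV} whenever $H\le\frac12\le\beta$. Thus the Gaussian assumption in \cite[Theorems 3.4 and 3.5]{AV} cannot be replaced by Gaussianity of the marginals of any fixed dimension. Using $2k$ in place of $k$, we also see that $k$-wise independence of the increments over arbitrary nonoverlapping intervals cannot force an exponent larger than $3k$. We do not determine the optimal exponent for that class, or for H\"older norms.
\end{rmk}

\section{Application to Chung's law}\label{sec:chung}

Write $X_t^*=\sup_{s\le t}|X_s|$. Chung's law of the iterated logarithm (see \cite{LS}) states that, almost surely,
\[
\liminf_{t\downarrow0}\Big(\frac{\log\log(1/t)}t\Big)^{1/2}B_t^*=\frac\pi{\sqrt8}.
\]
In particular, the quantity
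\[
\chi(X)=\liminf_{t\downarrow0}\frac{\log(X_t^*/\sqrt t)}{\log\log(1/t)}
\]
is zero for Brownian motion. For a weak Brownian motion, $X_t^*/\sqrt t$ can be as small as a negative power of $\log(1/t)$. Theorem \ref{thm:main} identifies the extreme power.

\begin{thm}
Let $k\ge2$. Every $X\in\W_k$ satisfies $\chi(X)\ge-1/\gamma_k$ almost surely. There is $X\in\W_k$ for which $\chi(X)=-1/\gamma_k$ almost surely.
\end{thm}

\begin{proof}
The class $\W_k$ is invariant under the scaling $X\mapsto(t^{-1/2}X_{ts})_{s\in[0,1]}$ for $0<t\le1$. If $\vartheta>1/\gamma_k$, Theorem \ref{thm:main} shows that the probabilities $\Pro(X^*_{2^{-n}}\le2^{-n/2}n^{-\vartheta})$ are summable. The Borel--Cantelli lemma and the monotonicity of $X^*$ give $\chi(X)\ge-\vartheta$. This proves the first claim.

For the second claim, put
\[
t_n=(n!)^{-6},\qquad h_n=\frac{t_n-t_{n+1}}2,\qquad\epsilon_n=k^{-1/2}n^{-1/\gamma_k},\qquad n\ge1 .
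\]
Let $Y^n$ be independent processes on $[0,2]$ given by item (2) of Theorem \ref{thm:main} for the radii $\epsilon_n$. Set $X_0=0$ and
\[
X_t=\sum_{i>n}\sqrt{h_i}\,Y^i_2+\sqrt{h_n}\,Y^n_{(t-t_{n+1})/h_n},\qquad t_{n+1}\le t\le t_n .
\]
The series has independent centered Gaussian terms with summable variances, so it converges. The process $X$ is continuous on $(0,1]$. Any $k$ values of $X$ involve each $Y^n$ only at time $2$ and at no more than $k$ other times. By \eqref{eq:endpoint}, $X$ has the $k$-dimensional marginals of $B$. Since $k\ge2$, we have $\E|X_t-X_s|^4=3|t-s|^2$. Kolmogorov's criterion then shows that $X$ is continuous at zero and that $\E X_t^*\le C\sqrt t$. In particular $X\in\W_k$.

By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $n$,
\[
X^*_{t_{n+1}}\le n^2\sqrt{t_{n+1}}\le\sqrt{t_n}/n .
\]
The events $\{\sup_{s\le1}|Y^n_s|\le\epsilon_n\}$ are independent and have probabilities at least $c_k/n$. Hence infinitely many of them occur. As $t_{n+1}+h_n\ge t_n/2$, for all large such $n$ we get
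\[
X^*_{t_n/2}\le X^*_{t_{n+1}}+\sqrt{h_n}\,\epsilon_n\le2\sqrt{t_n}\,n^{-1/\gamma_k}.
\]
Finally $\log\log(2/t_n)\sim\log n$, so $\chi(X)\le-1/\gamma_k$ almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} P. Austrin and J. H\aa stad. Randomly supported independence and resistance. \emph{SIAM J. Comput.} 40 (2011), 1--27.

\bibitem{AV} E. Azmoodeh and L. Viitasaari. A general approach to small deviation via concentration of measures. arXiv:1407.3553.

\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem{BKR} I. Benjamini, G. Kozma and D. Romik. Random walks with $k$-wise independent increments. \emph{Electron. Commun. Probab.} 11 (2006), 100--107.

\bibitem{CK} E. Carlen and P. Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.} 19 (1991), 354--368.

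\bibitem{FWY} H. F\"ollmer, C.-T. Wu and M. Yor. On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 447--487.

\bibitem{LS} W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. In \emph{Handbook of Statistics} 19, North-Holland, 2001, 533--597.

\bibitem{Mourtada} J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

\bibitem{Nar} S. Narayanan. 3-wise independent random walks can be slightly unbounded. arXiv:1807.04910.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PYY} R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms} 38 (2011), 502--525.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

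\end{thebibliography}

\end{document}
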